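\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumitem}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}
\newtheorem{alg}{Algorithm}

\begin{document}

\title{On Triangular Forms for Flat Systems\\ at Non-Generic Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near generic points, prolonging the inputs brings every $x$-flat two-input system into triangular form. We ask whether this remains true at every point where the system is flat. It does not. We give a polynomial system with four states that is flat everywhere, but near an equilibrium has no triangular form of this kind after any number of prolongations and cannot be linearized by any sequence of static feedbacks and integrators. We then prove that the obstruction disappears once finitely many fictitious inputs, which do not act on the state, are added: every analytic system then takes a triangular ladder form, after prolongations, at any given point where it is flat. For an $x$-flat output of an analytic control-affine two-input system, a finite test decides whether fictitious inputs are needed. They are needed only on a set of codimension at least two.
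\end{abstract}

\section{Introduction}\label{sec1}
A control system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
is flat if its trajectories are freely parameterized by an $m$-tuple of functions, the flat output, and their time derivatives \cite{FLMR95,FLMR99}. In a structurally flat triangular form, this parameterization is obtained by solving one equation after another. For control-affine two-input systems
\begin{equation}\label{aff}
\dot x=f(x)+g_1(x)u^1+g_2(x)u^2,
\end{equation}
many such forms are special cases of the \emph{general triangular form} (GTF) of Gst\"ottner, Kolar and Sch\"oberl \cite{GKS24}.

Hartl, Gst\"ottner and Sch\"oberl \cite[Thm.~2]{HGS25} showed that the GTF is universal. If \eqref{aff} has a flat output $\varphi(x)$ with differential difference $d$, then at most $d$ prolongations of each input make it static feedback equivalent to the GTF. This has been extended to flat outputs $\varphi(x,u)$ \cite{Hartl} and to a class of three-input systems \cite{HGS26}. A closely related fact is that a flat two-input system can be linearized by alternating static feedbacks and single integrators, see \cite{Sluis92,GKS23} and the dynamic extension algorithm \cite{DM85,Isidori}.

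These results concern generic points, where all relevant ranks are constant. An operating point, however, is prescribed by the application. Work on singularities, such as \cite{LNR16,KLO18}, deals with points where a flat output breaks down. We consider the opposite situation, which does not seem to have been studied: \emph{if a flat output is valid at a given point, do prolongations yield a triangular form at that point?} To exclude obstructions caused only by the particular shape of the GTF, we admit a wider class, called ladder forms. Our answer has three parts.
\begin{enumerate}
\item In general they do not. We give a globally flat polynomial system with $n=4$ and $d=2$ that has neither a GTF nor a ladder form at an equilibrium, for any flat output and any number of prolongations. A dynamic feedback of dimension two linearizes it globally, but no sequence of static feedbacks and integrators does so near the equilibrium.
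\item For analytic systems with any number of inputs, a ladder form always exists after finitely many fictitious inputs have been added. For two inputs and an $x$-flat output with $d=2$, one fictitious input is enough.
\item For an $x$-flat output of an analytic system \eqref{aff}, a test with at most $d$ steps decides whether a ladder form exists without fictitious inputs. If so, $d$ prolongations suffice. The test fails only in codimension at least two.
\end{enumerate}

Describing flatness by invertible matrices of differential operators is standard \cite{AMP95}. We show that the question above is exactly a factorization problem for such a matrix, with no integrability conditions left over. This gives access to ideas from algebraic $K$-theory. Our counterexample is modeled on Cohn's non-elementary $2\times2$ matrix and uses his leading-term argument \cite{Cohn}. The positive result adapts the resolution argument behind the theorem of Bass, Heller and Swan \cite{BHS}, see also \cite{Wald}.

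Sections \ref{sec2} and \ref{sec3} fix the notation and define flatness at a point. Section \ref{sec4} states the first two results and Section \ref{sec5} presents the test. Examples follow in Section \ref{sec6}. The proofs are collected in the appendices.

\section{Notation and Terminology}\label{sec2}
We write $h_{[i]}$ for the $i$-th time derivative of $h$. For a tuple $h$ and a multi-index $K=(k_1,\dots,k_m)$, we put $h_{[K]}=(h^1_{[k_1]},\dots,h^m_{[k_m]})$ and $\#K=\sum_jk_j$. The list of all derivatives up to these orders is $h_{[0,K]}$. For $a,b\in\R^2$, we put $a\wedge b=\det(a,b)$.

A \emph{point} $e$ is a choice of values for $x,u,u_{[1]},\dots$, and every function depends on finitely many of these variables. All statements are local at $e$. Systems and transformations are real analytic unless they are called smooth. No rank is assumed to be constant.

A \emph{static feedback transformation} is a local diffeomorphism $(x,u)\mapsto(z(x),v(x,u))$. Systems related in this way are \emph{static feedback equivalent} (SFE). \emph{Adding an integrator} turns one input into a state and takes its derivative as a new input. A \emph{dynamic extension} of a system $\Sigma$ is the result of finitely many operations of these two kinds. A special case is the \emph{prolongation} $\Sigma^{(p)}$, with state $(x,u,\dots,u_{[p-1]})$ and input $u_{[p]}$. If $\Sigma'$ is a dynamic extension of $\Sigma$, then $\Sigma'^{(p)}$ is a dynamic extension of $\Sigma^{(p)}$.

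\emph{Fictitious inputs} are additional inputs $s=(s^1,\dots,s^r)$ that do not occur in $f$. We extend $e$ by giving them and their derivatives the value zero.

\section{Flatness at a Point}\label{sec3}
\begin{defn}
An $m$-tuple $\varphi$ of functions is a \emph{flat output of \eqref{sys} at $e$} if the differentials $\dd\varphi^j_{[i]}$ are linearly independent at $e$, and $x$ and $u$ are, near $e$, analytic functions of finitely many $\varphi^j_{[i]}$. It is an \emph{$x$-flat output} if $\varphi=\varphi(x)$.
\end{defn}
\smallskip

Let $m=2$ and let $\varphi$ be an $x$-flat output. Denote by $k_j\ge1$ the least order for which $\partial_u\varphi^j_{[k_j]}$ is not identically zero, and put
\begin{equation}\label{Sd}
S=\partial_u\varphi_{[K]},\qquad d=n-k_1-k_2 .
\end{equation}
The number $d$ is the \emph{differential difference} of $\varphi$, cf.\ \cite{HGS25}. It satisfies $0\le d\le n-2$, and prolongations change neither $d$ nor $S$. The matrix $S$ may vanish at $e$.

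If $d=0$, the functions $\varphi_{[0,K]}$ transform the system into Brunovsk\'y form at $e$. If $d>0$, then $\det S\equiv0$. Indeed, where $\det S\ne0$, an expression of $\dd x$ by the $\dd\varphi^j_{[i]}$ can involve only $\dd\varphi_{[0,K-1]}$, which forces $n=\#K$.

\section{Triangular Forms}\label{sec4}
A system in GTF has the shape
\begin{equation}\label{gtf}
\begin{aligned}
\dot z^i&=z^{i+1}\quad(i<k_1),\qquad \dot z^{k_1}=v^1,\\
\dot z^l&=a^l+b^lv^1\quad(k_1<l<n),\qquad \dot z^n=v^2,
\end{aligned}
\end{equation}
where $a^l,b^l$ depend on $z^1,\dots,z^{l+1}$ and $\partial_{z^{l+1}}(a^l,b^l)\ne0$ on a dense set. The pair $(z^1,z^{k_1+1})$ is a flat output wherever all functions $\partial_{z^{l+1}}(a^l+b^lv^1)$ are nonzero. At such points we call the GTF \emph{regular}.

In \eqref{gtf}, the component $z^1$ has a well-defined relative degree at $e$. For a given flat output, this can fail on a hypersurface (Example \ref{ex1}). We therefore allow the variable $v^1$, which all levels share, to be transformed from one level to the next. The result is the \emph{ladder form}
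\begin{equation}\label{lf}
\begin{aligned}
y&=\Phi_0(z^1,w_0),\\
(\dot z^l,w_{l-1})&=\Phi_l(z^1,\dots,z^l;\,z^{l+1},w_l),\quad l=1,\dots,n .
\end{aligned}
\end{equation}
Here $w_l\in\R^{m-1}$, the input is $(z^{n+1},w_n)$, and the Jacobian of each $\Phi_l$ with respect to $(z^{l+1},w_l)$ is invertible at $e$. Read from $l=n$ downwards, \eqref{lf} is an explicit control system with output $y$. Read upwards, it expresses all variables by derivatives of $y$, as in the implicit triangular decompositions of \cite{SS14}. A regular GTF is a ladder form with $w_l=v^1$ for $l\ge k_1$.

Each level of \eqref{lf} consists of one integrator and one static feedback. Up to SFE, the ladder forms are thus exactly the dynamic extensions of the system with no state and input $y$.

\smallskip
\begin{defn}
A flat output $\varphi$ is \emph{triangular at $e$} if some prolongation of the system is SFE at $e$ to \eqref{lf} with $y=\varphi$.
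\end{defn}

\smallskip
\begin{prop}\label{prop}
A flat output $\varphi$ of $\Sigma$ is triangular at $e$ if and only if some dynamic extension of $\Sigma$ at $e$ is a Brunovsk\'y form with $\varphi$ at the top of its chains. This property is unchanged if $\Sigma$ is replaced by a dynamic extension.
\end{prop}
\smallskip

The proof is in Appendix \ref{appA}. Our first theorem shows that a flat system may have no triangular flat output at all.

\smallskip
\begin{theorem}\label{thm1}
The system with state $(y,q)\in\R^2\times\R^2$ and input $u\in\R^2$ given by
\begin{equation}\label{twist}
\dot y=q-\theta^2y,\qquad \dot q=u+\theta^2q,\qquad\theta=y\wedge u,
\end{equation}
has the $x$-flat output $y$ at every point, with $d=2$. Let $e$ be a point with $y=0$, for instance the equilibrium at the origin. Even with smooth transformations, the following hold near $e$.
\begin{enumerate}[label=(\roman*)]
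\item No finite sequence of static feedback transformations, additions of integrators and removals of integrators turns \eqref{twist} into a controllable linear system.
\item No prolongation of \eqref{twist} is SFE to a ladder form or to a GTF, regular or not.
\end{enumerate}
\end{theorem}
\smallskip

The same conclusions follow for the first prolongation of \eqref{twist}, which is of the form \eqref{aff} with six states. Theorem \ref{thm1} is proved in Appendix \ref{appC}. The next theorem, proved in Appendix \ref{appB}, restores the universality of triangular forms at every point.

\smallskip
\begin{theorem}\label{thm2}
Let $\varphi$ be a flat output at $e$ of an analytic system \eqref{sys}, where $m$ is arbitrary and $\varphi$ may depend on input derivatives. Then there is an $r\ge0$ such that, after adding $r$ fictitious inputs $s$, the flat output $(\varphi,s)$ is triangular at $e$.

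If $m=2$ and $\varphi$ is $x$-flat, one can take $r=0$ for $d\le1$ and $r=1$ for $d=2$.
\end{theorem}
\smallskip

Since $d\le n-2$, the values $n=4$ and $d=2$ in Theorem \ref{thm1} are the smallest possible for analytic two-input systems that are $x$-flat at $e$.

\section{A Pointwise Test for Two Inputs}\label{sec5}
The classical dynamic extension algorithm \cite{DM85,Isidori} requires $S$ to have constant rank. We modify it by cancelling common factors in the ring of analytic germs at $e$.

\smallskip
\begin{alg}\label{alg}
Given \eqref{aff} and an $x$-flat output at $e$, repeat the following steps.
\begin{enumerate}[label=\Alph*)]
\item Compute $S(x)$ and $d$ from \eqref{Sd}. If $d=0$, stop with success.
\item Divide a nonzero row of $S$ by the greatest common divisor of its entries, and call the result $\sigma(x)$. If $\sigma(e)=0$, stop with failure.
\item Take $v^1=\sigma(x)u$ and a suitable component $v^2$ of $u$ as new inputs, and add an integrator to $v^1$.
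\end{enumerate}
\end{alg}
\smallskip

After step C the system is again control-affine. Both rows of $S$ are multiples of $\sigma$, so $\varphi_{[K]}$ has become a function of the state. Hence $n$ grows by one and $\#K$ by at least two, and the algorithm adds at most $d$ integrators. The main content of the next theorem is that a failure cannot be avoided by any other choice of feedbacks and integrators.

\smallskip
\begin{theorem}\label{thm3}
Let $\varphi$ be an $x$-flat output at $e$ of an analytic system $\Sigma$ of the form \eqref{aff}. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Algorithm \ref{alg} succeeds.
\item $\Sigma^{(d)}$ is SFE at $e$ to a ladder form with $y=\varphi$.
\item $\varphi$ is triangular at $e$.
\end{enumerate}
The points at which $\varphi$ is a flat output but is not triangular lie in a countable union of submanifolds of codimension at least two.
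\end{theorem}
\smallskip

For some systems, the obstruction can be found without knowing a flat output. For \eqref{sys} with $m=2$, consider the quadratic condition
\begin{equation}\label{rule}
\partial_u^2f(\alpha,\alpha)\in\mathrm{im}\,\partial_uf,\qquad\alpha\in\R^2 .
\end{equation}
For the first prolongation, this is the equation that determines the vector field $v_c=\alpha^1\partial_{u^1}+\alpha^2\partial_{u^2}$ in \cite[Lemma~1 and Algorithm~2]{HGS25}.

\smallskip
\begin{theorem}\label{thm4}
Let \eqref{sys} be analytic with $m=2$. Assume that, on a dense set near $e$, the solutions of \eqref{rule} are exactly the multiples of one analytic column $\alpha(x,u)$ whose entries are coprime at $e$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha(e)=0$, no flat output is triangular at $e$.
\item If $\alpha(e)\ne0$, every $x$-flat output at $e$ with $d\le2$ is triangular at $e$.
\end{enumerate}
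\end{theorem}
\smallskip

Both theorems are proved in Appendix \ref{appC}.

\section{Examples}\label{sec6}
\begin{exa}\label{ex1}
Along \eqref{twist}, we have $y\wedge\dot y=y\wedge q$ and $\frac{\dd}{\dd t}(y\wedge q)=\theta$. This gives the polynomial parameterization
\begin{equation}\label{para}
\theta=y\wedge\ddot y,\qquad q=\dot y+\theta^2y,\qquad u=\dot q-\theta^2q .
\end{equation}
Conversely, for an arbitrary curve $y(t)$, these formulas yield $y\wedge u=\theta$ and hence a solution of \eqref{twist}. So $y$ is a flat output at every point, with $K=(1,1)$ and $d=2$. The two-dimensional dynamic feedback
\begin{equation*}
\dot\zeta=v,\qquad u=\zeta+\bigl(2\theta\,(q\wedge\zeta+y\wedge v)-3\theta^4\bigr)y,
\end{equation*}
with $\theta=y\wedge\zeta$, gives $\ddot y=\zeta$ and $y_{[3]}=v$ globally.

The matrix \eqref{Sd} is $S=-2\theta\,y\,\sigma$, where $\sigma$ is the row defined by $\sigma a=y\wedge a$. On the hypersurface $\theta=0$, neither component of $y$ has a relative degree. Hence no prolongation has a GTF with this flat output there. For the first prolongation, the first pass of Algorithm \ref{alg} succeeds exactly where $y\ne0$, and it leaves $d\le1$. By Theorems \ref{thm2} and \ref{thm3}, the output $y$ is triangular exactly outside the set $\{y=0\}$. The codimension in Theorem \ref{thm3} is therefore sharp.
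\end{exa}

\smallskip
\begin{exa}
We linearize \eqref{twist} near the origin with one fictitious input $s$, in the manner of Smith's factorization of Nagata's automorphism \cite{Smith}.

\noindent\textbf{Step 1:} Replace the input $s$ by $\xi=s+\theta^2$ and add an integrator to $\xi$. In terms of the state variable $\eta=q-\xi y$, we have $\dot y=\eta+sy$.

\noindent\textbf{Step 2:} Since $\partial_u\dot\eta=I$ at $y=0$, we may replace $u$ by $\dot\eta$. Add integrators to both of its components. From $\theta=\frac{\dd}{\dd t}(y\wedge\eta)$ we get
\begin{equation*}
\xi=s+(s\,y\wedge\eta+y\wedge\dot\eta)^2,
\end{equation*}
so $s$ can replace $\xi$ as a state variable. The state is now $(y,\eta,\dot\eta,s)$ and, after a static feedback, the input is $(\ddot\eta,\dot s)$.

\noindent\textbf{Step 3:} Add an integrator to $\dot s$. In the coordinates $(y,\dot y,\ddot y,s,\dot s)$, with input $(y_{[3]},\ddot s)$, the system is in Brunovsk\'y form.
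\end{exa}

\smallskip
\begin{exa}
The obstruction also occurs for second-order systems with forces quadratic in the velocities. Consider
\begin{equation*}
\ddot y=q-(\dot y\wedge q+y\wedge\dot q)^2\,y,\qquad\ddot q=u,\qquad y,q\in\R^2 .
\end{equation*}
Here $y\wedge\ddot y=y\wedge q$, so $q=\ddot y+\bigl(\frac{\dd}{\dd t}(y\wedge\ddot y)\bigr)^2y$ and $y$ is a global flat output with $d=2$. The system is the prolongation of a system with input $\dot q$, for which \eqref{rule} gives $\alpha=y$. By Theorem \ref{thm4}, a linearizing dynamic extension exists exactly at the points with $y\ne0$.
\end{exa}

\section{Conclusion}
At a prescribed point, flatness is strictly weaker than linearizability by static feedbacks and integrators, and it does not imply that some prolongation has a triangular form. For analytic systems, fictitious inputs close this gap. We have not obtained a bound on their number in general, and we do not know whether Theorem \ref{thm2} holds for smooth systems. Suslin's theorem \cite{Suslin}, by which Cohn's phenomenon over polynomial rings is confined to $2\times2$ matrices, suggests asking whether fictitious inputs are ever needed for $m\ge3$.

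\appendices

\section{Systems and Lattices}\label{appA}
Let $\Oo$ be the ring of analytic germs at $e$. It is the union of the rings of convergent power series in the first $N$ variables. These are regular local rings with unique factorization, and $\Oo$ is a flat module over each of them. Since any matrix over $\Oo$ involves only finitely many variables, the following standard facts carry over to $\Oo$:
\begin{itemize}
\item $\Oo$ is a local domain with greatest common divisors.
\item Kernels of maps between finitely presented modules are finitely presented.
\item Every finitely presented module has finite projective dimension (the syzygy theorem), and it is free if that dimension is zero.
\end{itemize}

Let $\E$ be the ring of formal series $\sum_{i\le k}a_iD^i$ with $a_i\in\Oo$, multiplied by the rule
\begin{equation*}
D^ia=\sum_{j\ge0}\binom ij a_{[j]}D^{i-j},\qquad i\in\mathbb Z .
\end{equation*}
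The \emph{order} of a nonzero series or matrix is the highest power of $D$ that occurs, and its \emph{leading coefficient} is the coefficient of that power. Let $\E_0$ be the subring of order at most zero, and put $\nu=D^{-1}$. Then $\nu\E_0=\E_0\nu$ and $\E_0/\nu\E_0=\Oo$. By the geometric series, a square matrix $G$ over $\E_0$ lies in $\GL_m(\E_0)$ if and only if its coefficient $G^0$ of $D^0$ is invertible at $e$.

Let $H_m$ be the group generated by $\GL_m(\E_0)$ and
\begin{equation*}
\Delta=\diag(D,1,\dots,1).
\end{equation*}
It contains all diagonal matrices of powers of $D$. Conjugating by these shows that it contains all elementary matrices over $\E$, and hence all unitriangular ones. The matrix $D\Delta^{-1}$ is a product of conjugates of $\Delta$ by permutations. Moreover, $D$ commutes with $\Delta$ and normalizes $\GL_m(\E_0)$. Thus every element of $H_m$ can be written as
\begin{equation}\label{word}
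D^p\,G_\ell\Delta G_{\ell-1}\cdots G_1\Delta G_0,
\end{equation}
with $p\in\mathbb Z$, $\ell\ge0$ and $G_i\in\GL_m(\E_0)$.

A \emph{lattice} in a free left $\E$-module of rank $m$ is the $\E_0$-span of a basis $\omega=(\omega^1,\dots,\omega^m)$, which we write as a column. Two lattices are \emph{linked} if their bases are related by a matrix in $H_m$. This is an equivalence relation, and $L$ is linked to every $D^pL$.

A \emph{realization} is a system whose state $x$ and input $u$ consist of elements of $\Oo$, such that $x,u,u_{[1]},\dots$ are coordinates at $e$ and $x_{[1]}$ is a function of $(x,u)$. The given system is a realization, and so is every dynamic extension of a realization. A flat output $\varphi$ defines the realization $\Sigma_\varphi$ with no state and input $\varphi$.

Let $\Omega$ be the $\Oo$-module of one-forms, on which $D$ acts as the time derivative, and put $M=\E\otimes_{\Oo[D]}\Omega$. A flat output gives a basis $\dd\varphi$ of $\Omega$ over $\Oo[D]$, so $\Omega\subset M$. For any realization $\Sigma$, the $\Oo[D]$-module $\Omega$ has the generators $\dd x,\dd u$ and the defining relations
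\begin{equation*}
(D-\partial_xf)\,\dd x=\partial_uf\,\dd u .
\end{equation*}
The matrix $D-\partial_xf$ has an inverse of order $-1$. Hence $\dd u$ is a basis of $M$. Denote its lattice by $L(\Sigma)$. Then $\dd x\in\nu L(\Sigma)$, and since $\dd u_{[i]}=D^i\dd u$, we obtain
\begin{equation}\label{cap}
\begin{aligned}
\Omega\cap\nu L(\Sigma)&=\Span{\dd x},\\
\Omega\cap L(\Sigma)&=\Span{\dd x,\dd u},
\end{aligned}
\end{equation}
where the spans are over $\Oo$. In particular, two realizations with the same lattice are SFE.

\smallskip
\begin{lem}\label{real}
Let $\Sigma,\Sigma'$ be realizations. Some prolongation of $\Sigma'$ is a dynamic extension of $\Sigma$ if and only if $L(\Sigma)$ and $L(\Sigma')$ are linked.
\end{lem}
\begin{IEEEproof}
A static feedback gives $\dd v=\partial_uv\,\dd u+\partial_xv\,\dd x$ and so preserves the lattice. An integrator on $u^1$ replaces $\dd u$ by $\Delta\dd u$. This proves necessity.

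For sufficiency, let $\omega=G\dd u$ be any basis of $L=L(\Sigma)$. Choose $p$ so large that $G^0$ depends only on the state of $\Sigma^{(p)}$. Then $v=G^0u_{[p]}$ is a static feedback for $\Sigma^{(p)}$. The entries of $\dd G^0$ lie in $D^{p-1}L$ by \eqref{cap}, so
\begin{equation*}
\dd v\equiv G^0D^p\dd u\equiv D^p\omega\quad\bmod D^{p-1}L .
\end{equation*}
Adding an integrator to $v^1$ yields the lattice
\begin{equation*}
D^pL+\E_0D\,\dd v^1=D^pL+\E_0D^{p+1}\omega^1,
\end{equation*}
which has the basis $D^p\Delta\omega$.

Thus each factor of \eqref{word} can be realized, up to a power of $D$, by a dynamic extension. We arrive at a dynamic extension $\Sigma''$ of $\Sigma$ with $L(\Sigma'')=D^pL(\Sigma')$ for some $p$. After prolonging $\Sigma''$, we may assume $p\ge0$. Then $\Sigma''$ and $\Sigma'^{(p)}$ have the same lattice and are SFE.
\end{IEEEproof}

\smallskip
\emph{Proof of Proposition \ref{prop}:} By Lemma \ref{real}, $\varphi$ is triangular if and only if $L(\Sigma_\varphi)$ and $L(\Sigma)$ are linked. With the two roles exchanged, the lemma says that this holds if and only if some $\Sigma_\varphi^{(p)}$ is a dynamic extension of $\Sigma$. Every Brunovsk\'y form with output $\varphi$ can be extended to some $\Sigma_\varphi^{(p)}$, which proves the equivalence. A dynamic extension of $\Sigma$ has a lattice linked to $L(\Sigma)$, which proves the last claim.\hfill$\blacksquare$

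\section{Proof of Theorem \ref{thm2}}\label{appB}
A \emph{filtration} of a pair of lattices $L'\subset L$ is a chain of $\E_0$-submodules
\begin{equation*}
L'=L_0\subset L_1\subset\dots\subset L_k=L,\qquad\nu L_i\subset L_{i-1},
\end{equation*}
whose quotients $L_i/L_{i-1}$ are finitely presented over $\Oo$. Its \emph{complexity} is the largest projective dimension of these quotients.

\smallskip
\begin{lem}\label{stab}
If $L'\subset L$ has a filtration, then $L'\oplus\E_0^r$ and $L\oplus\E_0^r$ are linked for some $r$. For complexity zero, one can take $r=0$.
\end{lem}
\begin{IEEEproof}
We use induction on the complexity $c$, for all ranks $m$ at once.

Let $c=0$, and suppose that $L_i$ is a lattice. The surjection $\Oo^m\cong L_i/\nu L_i\to L_i/L_{i-1}$ splits. So $L_i$ has a basis $\omega$ such that $\omega^{j+1},\dots,\omega^m$ span the kernel, for some $j$. Then $L_{i-1}$ is the lattice with basis $\nu\omega^1,\dots,\nu\omega^j,\omega^{j+1},\dots,\omega^m$, which is linked to $L_i$. Descending from $i=k$ proves the claim.

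Let $c>0$. Choose elements $h_1,\dots,h_r$ and levels $1\le l_\beta<k$ with $h_\beta\in L_{l_\beta}$, such that the elements of level $i$ generate $L_i/L_{i-1}$ for each $1\le i<k$. Let $\epsilon_1,\dots,\epsilon_r$ be the standard basis of $\E^r$. For $0\le i\le k$, define the lattices
\begin{equation*}
P_i=\nu^{k-i}L\oplus\bigoplus_\beta\E_0\,\nu^{\max(l_\beta-i,0)}\epsilon_\beta .
\end{equation*}
They are all linked to $P_k=L\oplus\E_0^r$. They satisfy $\nu P_i\subset P_{i-1}$, and $P_i/P_{i-1}$ is free of finite rank over $\Oo$.

Let $\pi:P_k\to L$ be the $\E_0$-linear map that is the identity on $L$ and sends $\epsilon_\beta$ to $h_\beta$. The inclusions $\nu L_j\subset L_{j-1}$ give $\pi(P_i)\subset L_i$. By the choice of the $h_\beta$ and induction on $i$,
\begin{equation}\label{onto}
\pi(P_i)+L'=L_i .
\end{equation}
Now consider
\begin{equation*}
N=\pi^{-1}(L')=L'\oplus\bigoplus_\beta\E_0(\epsilon_\beta-h_\beta).
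\end{equation*}
This is a lattice, linked to $L'\oplus\E_0^r$ by a unitriangular matrix. The modules $N_i=N\cap P_i$ satisfy $N_0=P_0$, $N_k=N$ and $\nu N_i\subset N_{i-1}$. Moreover, the sequence
\begin{equation*}
0\to N_i/N_{i-1}\to P_i/P_{i-1}\xrightarrow{\pi}L_i/L_{i-1}\to0
\end{equation*}
is exact. Surjectivity follows from \eqref{onto}. If $a\in P_i$ and $\pi(a)\in L_{i-1}$, then \eqref{onto} provides $a'\in P_{i-1}$ with $a-a'\in N_i$, which gives exactness in the middle.

Hence the $N_i$ form a filtration of $P_0\subset N$ of complexity at most $c-1$. By induction, $P_0$ and $N$ become linked after adding further copies of $\E_0$. The same is then true of $L\oplus\E_0^r$ and $L'\oplus\E_0^r$.
\end{IEEEproof}

\smallskip
We now construct a filtration. By Proposition \ref{prop}, we may prolong $\Sigma$ until $\varphi$ depends only on the state. Define $K$ as in Section \ref{sec3}, and put $d=n-\#K$. Let $L=L(\Sigma)$, and let $L'\subset L$ be the lattice with basis $\dd\varphi_{[K]}$, which is linked to $L(\Sigma_\varphi)$. Splitting series at $D^0$ in the basis $\dd\varphi$ shows that $M=\Omega+L'$. With \eqref{cap}, this gives
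\begin{equation*}
V:=L/L'\cong\Span{\dd x,\dd u}/\Span{\dd\varphi_{[0,K]}} .
\end{equation*}
The forms $\dd\varphi_{[0,K]}$ are independent at $e$, so $V$ is a free $\Oo$-module of rank $d$. Since $\nu^kL\subset L'$ for large $k$, the element $\nu$ acts nilpotently on $V$.

Put $V_i=\{v\in V:\nu^iv=0\}$. This is an $\E_0$-submodule because $\nu^i\E_0=\E_0\nu^i$. We claim that $V/V_i$ is torsion-free over $\Oo$. Let $v\notin V_i$, and let $j\ge i$ be maximal with $\nu^jv\ne0$. For $0\ne a\in\Oo$ we have $\nu^ja-a\nu^j\in\E_0\nu^{j+1}$. Therefore $\nu^j(av)=a\nu^jv\ne0$, so $av\notin V_i$.

A finitely generated torsion-free module embeds in a free module of finite rank. Hence $V_i$ is the kernel of a matrix over $\Oo$ and is finitely presented. The preimages of the $V_i$ in $L$ thus form a filtration. Write $\dd\varphi_{[K]}=T\dd u$. Lemma \ref{stab} gives $\diag(T,I_r)\in H_{m+r}$ for some $r$. For the system with $r$ fictitious inputs, this is the matrix that relates $(\dd u,\dd s)$ to $(\dd\varphi_{[K]},\dd s)$. By Lemma \ref{real}, the flat output $(\varphi,s)$ is triangular.

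It remains to treat $d\le2$. The chain $V_i$ increases strictly until it reaches $V$. By torsion-freeness, so do the ranks, and thus $V_d=V$. If $V_1=V$, in particular if $d\le1$, the complexity is zero and $r=0$ suffices. Otherwise $d=2$, and $V_1\subset\Oo^2$ has rank one and a torsion-free quotient. It is therefore generated by one vector with coprime entries. The filtration then has $k=2$ and complexity at most one. One induction step of Lemma \ref{stab}, with a single element $h_1$, reaches complexity zero. So $r=1$ suffices.\hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm1}, \ref{thm3} and \ref{thm4}}\label{appC}
Let $m=2$. For a product \eqref{word} with $\ell\ge1$, let $a$ be the first column of $G_\ell^0$, let $b$ be the first row of $G_0^0$, and let $\gamma_i$ be the upper left entry of $G_i^0$. Note that $a(e)\ne0$ and $b(e)\ne0$.

\smallskip
\begin{lem}\label{cohn}
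The product \eqref{word} has order at most $p+\ell$, and its coefficient of $D^{p+\ell}$ is $\gamma_1\cdots\gamma_{\ell-1}\,ab$. If $\gamma_i\equiv0$ for some $0<i<\ell$, the product can be rewritten with $\ell-2$ in place of $\ell$. Both statements also hold for smooth coefficients.

In the analytic case, the leading coefficient of any element of $H_2$ is therefore either invertible at $e$ or of the form $\gamma\,ab$ with $\gamma\not\equiv0$, $a(e)\ne0$ and $b(e)\ne0$.
\end{lem}
\begin{IEEEproof}
The first statement follows by multiplying the top coefficients, that of $\Delta$ being $\diag(1,0)$. If $\gamma_i\equiv0$, then $\nu\Delta G_i\Delta$ has order at most zero, with coefficient of $D^0$ equal to
\begin{equation*}
\begin{pmatrix}*&(G_i^0)_{12}\\(G_i^0)_{21}&0\end{pmatrix}.
\end{equation*}
Its determinant is $\det G_i^0$. So $\Delta G_i\Delta\in D\cdot\GL_2(\E_0)$, which shortens the product. For the last statement, take $\ell$ minimal and use that $\Oo$ is a domain.
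\end{IEEEproof}

\smallskip
We also need a form of the ruled manifold criterion \cite{Sluis93,Rouchon}.

\smallskip
\begin{lem}\label{ruled}
Let $\psi$ be a smooth flat output on an open set, on which $u$ does not depend on $\psi^j_{[i]}$ for $i>\rho$. Then $\alpha=\partial u/\partial\psi^j_{[\rho]}$ solves \eqref{rule} there.
\end{lem}
\begin{IEEEproof}
If $\psi^j_{[i]}$ is the highest derivative of $\psi^j$ on which $x$ depends, then $\dot x=f(x,u)$ depends on $\psi^j_{[i+1]}$, and so does $u$. Hence $i<\rho$. Thus $x$ is independent of $\tau=\psi^j_{[\rho]}$, and $\dot x$ is affine in $\tau$. Differentiating twice gives $\partial_u^2f(\alpha,\alpha)+\partial_uf\,\partial_\tau^2u=0$.
\end{IEEEproof}

\smallskip
\emph{Proof of Theorem \ref{thm1}:} Flatness was shown in Example \ref{ex1}. For \eqref{twist},
\begin{align*}
\partial_uf\cdot\beta&=(0,\beta)+2\theta\,(y\wedge\beta)\,(-y,q),\\
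\partial_u^2f(\alpha,\alpha)&=2\,(y\wedge\alpha)^2\,(-y,q).
\end{align*}
For $y\ne0$, the vector $(-y,q)$ is not in the image of $\partial_uf$, since this would require both $2\theta\,(y\wedge\beta)=1$ and $\beta=0$. So every solution of \eqref{rule} satisfies $y\wedge\alpha=0$.

In both parts we shall find finitely many continuous columns $a_1,\dots,a_N$, nonzero at $e$, such that
\begin{equation}\label{prod}
\prod_{j=1}^N(y\wedge a_j)=0
\end{equation}
near $e$. This is impossible. Put $y=t\eta$, keep the other coordinates of $e$ fixed, divide by $t^N$ and let $t\to0$. It follows that every $\eta\in\R^2$ is parallel to one of the $a_j(e)$.

(i) Suppose that such a sequence exists. We may assume that it ends in a Brunovsk\'y form, with output $\psi$. Then
\begin{equation*}
\dd u=U\dd\psi,\qquad U=\sum_i\frac{\partial u}{\partial\psi_{[i]}}D^i .
\end{equation*}
The necessity part of Lemma \ref{real} uses only finitely many changes of coordinates and no analyticity. So $U$ is a product \eqref{word} whose coefficients are smooth on one neighborhood of $e$.

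We prove the following claim by induction on $\ell$. Let $\W$ be an open set on which $U$ equals a product \eqref{word}, where the $G_i$ are defined and invertible on a neighborhood of $e$. Then an identity \eqref{prod} holds at all points of $\W$ near $e$.

By Lemma \ref{ruled}, every column $\alpha$ of the coefficient of $D^{p+\ell}$ satisfies $y\wedge\alpha=0$ on $\W$. If $\ell=0$, this coefficient is invertible. Then $y=0$ on $\W$, so $\W$ is empty.

Let $\ell\ge1$. On the open subset $\W_0\subset\W$ where $\gamma_1\cdots\gamma_{\ell-1}\ne0$, Lemma \ref{cohn} gives $y\wedge a=0$. For $0<i<\ell$, let $\W_i$ be the interior of $\W\cap\{\gamma_i=0\}$. We may ignore $\W_i$ unless $e$ lies in its closure. In that case $\gamma_i(e)=0$. Hence $G_i-\diag(\gamma_i,0)$ is invertible near $e$, and it agrees with $G_i$ on $\W_i$. After this replacement the product can be shortened by Lemma \ref{cohn}, and the induction hypothesis applies to $\W_i$.

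The union of $\W_0,\dots,\W_{\ell-1}$ is dense in $\W$. Multiplying the identities found on these sets proves the claim. Taking for $\W$ a neighborhood of $e$ gives the contradiction.

(ii) A ladder form becomes linear by static feedbacks and removals of integrators, so it is excluded by (i). Suppose that the $p$-th prolongation is SFE to \eqref{gtf} near $e$. The GTF is regular on a dense open set. There $\psi=(z^1,z^{k_1+1})$ is a flat output, and the highest derivative $\psi^2_{[\rho]}$ that occurs in $(z,v)$ enters only $v^2$, with nonzero partial derivative. Thus the column $a=\partial u_{[p]}/\partial v^2$ is a nonzero multiple of
\begin{equation*}
\partial u_{[p]}/\partial\psi^2_{[\rho]}=\partial u/\partial\psi^2_{[\rho-p]},
\end{equation*}
and $u$ depends on no higher derivative of $\psi^2$. Lemma \ref{ruled} gives $y\wedge a=0$ on a dense set, hence near $e$. The feedback is invertible at $e$, so $a(e)\ne0$. This is \eqref{prod} with $N=1$.\hfill$\blacksquare$

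\smallskip
\emph{Proof of Theorem \ref{thm3}:} Assume (a), and let $\Sigma=\Sigma_0,\dots,\Sigma_k$ be the systems produced by the algorithm. Then $k\le d$, and $\Sigma_k$ is SFE to a Brunovsk\'y form with output $\varphi$. Adding an integrator to the input $v^2$ of $\Sigma_{i+1}$ gives $\Sigma_i^{(1)}$, up to SFE. Hence each system in the list
\begin{equation*}
\Sigma_\varphi,\ \Sigma_k,\ \Sigma_{k-1}^{(1)},\ \dots,\ \Sigma_0^{(k)},\ \Sigma_0^{(d)}
\end{equation*}
is a dynamic extension of the one before it. This proves (b), and (b) implies (c).

Assume (c), and let $d>0$. By Lemma \ref{real}, we have $\dd\varphi_{[K]}=T\dd u$ with $T\in H_2$. The leading coefficient of $T$ is $S$, and $\det S\equiv0$. Lemma \ref{cohn} gives $S=\gamma\,ab$ with $b(e)\ne0$. Hence $\sigma$ is a unit multiple of $b$, and step B does not fail. By Proposition \ref{prop}, the next system again satisfies (c). Induction on $d$ proves (a).

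The last assertion also follows by induction on $d$, the case $d=0$ being clear. Near any point, the entries of $\sigma$ are coprime, so their common zeros form an analytic set of codimension at least two. Near every point outside this set, $\Sigma_1$ is defined. It has the same non-triangular points as $\Sigma$ and a smaller differential difference. Countably many such neighborhoods cover the domain.\hfill$\blacksquare$

\smallskip
\emph{Proof of Theorem \ref{thm4}:} (i) Let $\psi$ be a triangular flat output, so that $\dd u=U\dd\psi$ with $U\in H_2$. By Lemma \ref{ruled}, both columns of the leading coefficient of $U$ are parallel to $\alpha$. By Lemma \ref{cohn}, that coefficient is $\gamma\,ab$ with $a(e)\ne0$. Thus $\alpha=\lambda a$ with $\lambda\in\Oo$. The entries of $\alpha$ are coprime, so $\lambda$ is a unit and $\alpha(e)\ne0$.

(ii) By Theorem \ref{thm2}, we may assume $d=2$. Write $\dd\varphi_{[K]}=T\dd u$. The matrix $T$ has order zero and the singular leading coefficient $S$. Hence $T^{-1}$ has positive order, and its leading coefficient $C$ satisfies $SC=0$. Each nonzero column of $C$ is the derivative of $u$ with respect to the highest occurring derivative of a component of $\varphi$. By Lemma \ref{ruled}, it is parallel to $\alpha$, so $S\alpha=0$.

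The first prolongation is control-affine and has the same $S$. Its row $\sigma$ is therefore a unit multiple of $(\alpha^2,-\alpha^1)$, and $\sigma(e)\ne0$. One pass of Algorithm \ref{alg} leaves $d\le1$. Theorem \ref{thm2} and Proposition \ref{prop} complete the proof.\hfill$\blacksquare$

\end{document}
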